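# Harmonic stepsize growth is critical for the proximal gradient algorithm NPROX with a large reset constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoai's algorithm NPROX solves monotone Lipschitz mixed variational inequalities in Hilbert spaces. It multiplies its stepsize by $1+\xi_k$ until a secant test fails, and then resets it to $\eta_1$ times the inverse secant slope. Convergence is known when $\sum\xi_k<\infty$. We study how far this condition can be relaxed, in terms of $P_n=\prod_{k<n}(1+\xi_k)$. For all admissible parameters, weak convergence persists if $P_n=O(n^\alpha)$ with $\alpha$ below an explicit $\alpha_0>0$. Now let $\eta_1>\rho/(\rho+1)$, where $\rho$ is the averaging parameter; such values are admissible for every admissible $\rho$. Then there is $\alpha_1<\infty$ such that, whenever $\xi_k\to0$ and $P_n$ is not $O(n^{\alpha_1})$, the algorithm fails to converge for some convex function on $\mathbb R^2$ with a globally Lipschitz gradient and a unique minimizer. In this range of $\eta_1$, the critical order of $\xi_k$ is therefore $1/k$. The critical constant is not determined.

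*Keywords:* proximal gradient method, mixed variational inequality, explicit stepsize, nonsummable growth, counterexample

*2010 MSC:* 49J40, 47H05, 65K15

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $g:\mathcal H\to(-\infty,+\infty]$ a proper, convex and lower semicontinuous function, and $A:\operatorname{dom}g\to\mathcal H$ a monotone operator. The mixed variational inequality problem asks for $x^*\in\operatorname{dom}g$ with

$$\langle Ax^*,y-x^*\rangle+g(y)-g(x^*)\ge0\quad\forall y\in\operatorname{dom}g.\tag{1.1}$$

We write $\mathrm{Sol}(g,A)$ for its solution set. Composite convex minimization is the case $A=\nabla f$.

Malitsky [8] solved (1.1) with one operator value and one proximal step per iteration, using an averaging parameter $\rho$. His adaptive stepsize involves the square of the latest secant slope $L_k$ of $A$. A simpler choice is to take the stepsize proportional to $1/L_k$. Hieu, Cho and Xiao [3] did this with nonincreasing stepsizes. Building on [5, 7], Hoai [4] proposed NPROX, in which the stepsize is either reset to $\eta_1/L_k$, with $\eta_1<\rho/2$, or multiplied by $1+\xi_{k-1}$. A Bregman variant is given in [6]. Both [4] and [6] assume $\sum\xi_k<\infty$. This makes the number of resets finite, but it also means that the stepsize can recover from a small value only by a bounded factor.

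Geometric growth is known to be safe if the constant in front of $1/L_k$ is small. Ou, Themelis and Latafat [9] showed this for a forward-reflected-backward method. Closest to our work, Soe, Tam and Vetrivel [10] showed it in finite dimensions for Malitsky's iteration with $\lambda_k=\min\{(1+\xi)\lambda_{k-1},\eta_1/L_k\}$. Their condition [10, (4.7)] forces $\eta_1<\rho/(2(\rho+1))$, which is less than half of the range of NPROX. We know of no earlier result that removes summability on the whole range, and no globally Lipschitz example in which $\xi_k\to0$ is insufficient.

We provide both, for the rule of [4] and for the minimum rule of [10]. Let $1<\rho<(1+\sqrt5)/2$, $\eta_1<\rho/2$ and $P_n=\prod_{k<n}(1+\xi_k)$.

- If $A$ is Lipschitz, a solution exists, and $P_n=O(n^\alpha)$ with $\alpha$ small, then the iterates converge weakly (Theorem 3.4).
- If $\eta_1>\rho/(\rho+1)$, $\xi_k\to0$, and $P_n$ is not $O(n^{\alpha_1})$ for a certain fixed $\alpha_1$, then convergence fails for an unconstrained smooth convex problem in the plane (Theorem 4.1).

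In view of [10], some lower bound on $\eta_1$ is needed in the second statement.

Section 2 collects two standard facts. Section 3 contains the convergence theorem and Section 4 the counterexample. Section 5 gives conclusions.

## 2. Preliminaries

Put $M=A+\partial g$, so that $\mathrm{Sol}(g,A)=M^{-1}(0)$.

**Lemma 2.1.** *Let $A$ be monotone and Lipschitz. For $z\in\mathcal H$ and $\mu>0$ there are $z'$ and $v'\in Mz'$ with $z'+\mu v'=z$. Moreover, $\|v'\|\le\|v\|$ for every $v\in Mz$.*

*Proof.* Extend $A$ by continuity to the closure of $\operatorname{dom}g$. For small $s>0$, the map $x\mapsto\operatorname{prox}_{s\mu g}(x-s(x-z+\mu Ax))$ is a contraction of this closure. Its fixed point is $z'$. Monotonicity gives $\langle v-v',v'\rangle\ge0$, which implies the last claim. □

In particular $M$ is maximally monotone. Hence $x^k\rightharpoonup x$, $w^k\in Mx^k$ and $w^k\to0$ imply $0\in Mx$; see [1].

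**Lemma 2.2.** ([1, Lemma 2.39]) *Let $\emptyset\ne S\subset\mathcal H$. If $\|x^k-z\|$ converges for each $z\in S$, and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

## 3. Convergence with nonsummable stepsize growth

We use the assumptions of [4]:

(A1) $\mathrm{Sol}(g,A)\neq\emptyset$;

(A2) $A$ is monotone and $L$-Lipschitz on $\operatorname{dom}g$;

(A3) $g$ is proper, convex and lower semicontinuous.

**Algorithm 3.1** (NPROX without summability)

**Step 0.** Take $1<\rho<\frac{1+\sqrt5}2$, $0<\eta_1<\eta_0<\frac\rho2$, $\lambda_0>0$ and numbers $\xi_k\ge0$. Take $x^0=y^0$ and $x^1$ in $\operatorname{dom}g$. Set $k=1$.

**Step 1.** Put $\pi_k=1+\xi_{k-1}$ and $L_k=\|Ax^k-Ax^{k-1}\|/\|x^k-x^{k-1}\|$, with $0/0=0$. Set

$$\lambda_k=\begin{cases}\eta_1/L_k&\text{if }\lambda_{k-1}L_k>\eta_0,\\ \pi_k\lambda_{k-1}&\text{otherwise.}\end{cases}\tag{3.1}$$

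**Step 2.** With $\beta=1/\rho$, compute

$$y^k=(1-\beta)x^k+\beta y^{k-1},\qquad x^{k+1}=\operatorname{prox}_{\lambda_kg}(y^k-\lambda_kAx^k).$$

Increase $k$ by one and go to Step 1.

Everything below also holds when (3.1) is replaced by

$$\lambda_k=\min\{\pi_k\lambda_{k-1},\ \eta_1/L_k\},\tag{3.2}$$

in which case $\eta_0$ is only an auxiliary constant. Indeed, with $t_k=\lambda_k/\lambda_{k-1}$, we use only the following properties of the two rules:

$$\begin{gathered}\min\{\pi_k\lambda_{k-1},\eta_1/L_k\}\le\lambda_k\le\pi_k\lambda_{k-1},\qquad \lambda_kL_k\le\eta_0\max\{1,t_k\},\\ \lambda_{k-1}L_k>\eta_0\ \Longrightarrow\ \lambda_k=\eta_1/L_k.\end{gathered}\tag{3.3}$$

Let $P_n=\pi_1\cdots\pi_n$, $P_0=1$, and

$$u^k=x^k-y^{k-1},\quad d^k=x^k-x^{k-1},\quad e^k=\lambda_k(Ax^k-Ax^{k-1}),\quad\omega_k=\|u^k\|^2+\|d^k\|^2.$$

Then

$$y^k=y^{k-1}+(1-\beta)u^k=x^k-\beta u^k,\qquad d^{k+1}=u^{k+1}-\beta u^k.\tag{3.4}$$

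For $k\ge2$ we have $-u^k/\lambda_{k-1}-Ax^{k-1}\in\partial g(x^k)$. Thus

$$w^k:=(e^k-t_ku^k)/\lambda_k\in Mx^k,\qquad\|w^k\|\le(L+1/\lambda_{k-1})\sqrt{\omega_k}.\tag{3.5}$$

Since $\rho<1+\beta$ and $2\eta_0<\rho$, we can fix $\varepsilon\in(0,\frac12)$ such that, with $\sigma=(1+\varepsilon)\eta_0$,

$$c:=\min\{1+\beta-\rho(1+\varepsilon),\ \rho(1-\varepsilon)-2\sigma\}>0.$$

Note that $c,\sigma<1$. Call $k$ *regular* if $|t_k-1|\le\varepsilon$. Put $\iota_k=0$ for regular $k$ and $\iota_k=1$ otherwise. The next two lemmas do not use (A1).

**Lemma 3.1.** *For $0\le j<n$ we have $\lambda_n\ge\min\{\lambda_j,\eta_1/L\}$ and*

$$\sum_{k=j+1}^n\iota_k\le\frac{2\ln(P_n/P_j)+\ln(\lambda_j/\lambda_n)}{\ln(1+\varepsilon)}.$$

*Proof.* The first bound follows from (3.3) by induction. For the second, sum the inequalities $\iota_k\ln(1+\varepsilon)\le|\ln t_k|\le2\ln\pi_k-\ln t_k$. □

We use a variant of the energy of [8, 4]:

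$$W_k(z)=\frac{\|y^k-z\|^2}{1-\beta}+\sigma\|d^k\|^2+c\,\omega_k.$$

**Lemma 3.2.** *For $k\ge2$ and $v\in Mz$,*

$$W_{k+1}(z)+2\lambda_k\langle v,y^k-z\rangle\le W_k(z)+2\lambda_k^2\|v\|^2-c\,\omega_k+14\iota_k\pi_k^2\omega_k.\tag{3.6}$$

*Proof.* The subgradient inequalities at $x^{k+1}$ and $x^k$ give

$$\langle u^{k+1}+\lambda_kAx^k,z-x^{k+1}\rangle\ge\lambda_k\big(g(x^{k+1})-g(z)\big),$$
$$\langle t_ku^k+\lambda_kAx^{k-1},d^{k+1}\rangle\ge\lambda_k\big(g(x^k)-g(x^{k+1})\big).$$

Add them and use $\langle Ax^k,x^k-z\rangle+g(x^k)-g(z)\ge\langle v,x^k-z\rangle$. By (3.4),

$$2\langle u^{k+1},x^{k+1}-z\rangle=\frac{\|y^{k+1}-z\|^2-\|y^k-z\|^2}{1-\beta}+(1+\beta)\|u^{k+1}\|^2,$$

so we obtain

$$\frac{\|y^{k+1}-z\|^2-\|y^k-z\|^2}{1-\beta}+2\lambda_k\langle v,x^k-z\rangle\le Q_k:=2\langle t_ku^k-e^k,d^{k+1}\rangle-(1+\beta)\|u^{k+1}\|^2.$$

Also $2\lambda_k\langle v,y^k-x^k\rangle\le\frac\beta2\|u^k\|^2+2\lambda_k^2\|v\|^2$. It remains to prove

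$$Q_k+\tfrac\beta2\|u^k\|^2+\sigma\|d^{k+1}\|^2-\sigma\|d^k\|^2+c\,\omega_{k+1}\le14\iota_k\pi_k^2\omega_k.\tag{3.7}$$

Let $k$ be regular. Then $\|e^k\|\le\sigma\|d^k\|$. Since $2\langle u^k,d^{k+1}\rangle=\rho(\|u^{k+1}\|^2-\beta^2\|u^k\|^2-\|d^{k+1}\|^2)$, we get

$$Q_k\le-(1+\beta-\rho t_k)\|u^{k+1}\|^2-\beta t_k\|u^k\|^2-(\rho t_k-\sigma)\|d^{k+1}\|^2+\sigma\|d^k\|^2.$$

Now (3.7) follows from $t_k\ge\frac12$ and the definition of $c$.

For arbitrary $k$ we have $t_k\le\pi_k$ and $\|e^k\|\le\pi_k\|d^k\|$. Monotonicity of $\partial g$ gives $\langle t_ku^k-e^k-u^{k+1},d^{k+1}\rangle\ge0$. Hence

$$\|d^{k+1}\|\le\|(t_k-\beta)u^k-e^k\|\le\pi_k(\|u^k\|+\|d^k\|).$$

Therefore $\|d^{k+1}\|^2\le2\pi_k^2\omega_k$, $\|u^{k+1}\|^2\le5\pi_k^2\omega_k$ and $Q_k\le4\pi_k^2\omega_k$. These bounds give (3.7) when $\iota_k=1$. □

There may be infinitely many irregular indices, and we need $\omega_k$ to be small at each of them. To show this, we let the reference point $z$ move by exact proximal point steps. Moving reference points are also used in last-iterate bounds for subgradient methods [11]. Put

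$$\theta=\frac{c(1-\beta)}8,\qquad\kappa=4+\frac{2\ln(16/c)}{\ln(1+\varepsilon)},\qquad\alpha_0=\frac{\theta}{\kappa+2}.$$

**Lemma 3.3.** *Under (A1)–(A3), there is $C$ such that $\omega_n\le CP_n^\kappa n^{-\theta}$ for all $n\ge2$.*

*Proof.* Fix $n$. For $2\le k\le n$ define

$$V_k=\inf\{W_k(z)+2(n-k)\lambda_k^2\|v\|^2:\ z\in\mathcal H,\ v\in Mz\}.$$

Clearly $V_k\ge c\,\omega_k$, and $V_2\le W_2(x^*)$ for any solution $x^*$.

Let $k<n$. Given $v\in Mz$, take $z',v'$ from Lemma 2.1 with $\mu=(1-\beta)\lambda_k$. Expanding $\|y^k-z\|^2$ shows that

$$W_k(z')\le W_k(z)+2\lambda_k\langle v',y^k-z'\rangle.$$

Apply (3.6) to $(z',v')$. The inner products cancel. Using $\|v'\|\le\|v\|$ and $\lambda_{k+1}\le\pi_{k+1}\lambda_k$, and taking the infimum over $(z,v)$, we find

$$V_{k+1}\le\pi_{k+1}^2\big(V_k-c\,\omega_k+14\iota_k\pi_k^2\omega_k\big).\tag{3.8}$$

If $k$ is regular, test $V_k$ with $(z,v)=(x^k,w^k)$. Here $W_k(x^k)\le2\omega_k/(1-\beta)$ and $\lambda_k^2\|w^k\|^2\le4\omega_k$. Hence $c\,\omega_k\ge\theta V_k/(n-k+1)$. If $k$ is irregular, the bracket in (3.8) is at most $14\pi_k^2V_k/c$. As $\theta<\frac18$, in both cases

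$$V_{k+1}\le\pi_{k+1}^2\,(16\pi_k^2/c)^{\iota_k}\exp\Big(-\frac{\theta}{n-k+1}\Big)V_k.$$

Multiplying over $2\le k<n$ yields

$$c\,\omega_n\le W_2(x^*)\,P_n^4\,(16/c)^{\iota_1+\dots+\iota_n}\,(2/n)^\theta.$$

Lemma 3.1 with $j=0$ completes the proof. □

**Theorem 3.4.** *Assume (A1)–(A3), and let $P_n=O(n^\alpha)$ with $0\le\alpha<\alpha_0$. Then the sequence $\{x^k\}$ of Algorithm 3.1 converges weakly to a solution of (1.1), and*

$$\operatorname{dist}(0,Ax^n+\partial g(x^n))=O\big(n^{-(\theta-\kappa\alpha)/2}\big).$$

*Proof.* By Lemma 3.3, $\pi_k^2\omega_k=O(k^{-\nu})$ with $\nu=\theta-(\kappa+2)\alpha>0$. By Lemma 3.1 there are $O(\ln n)$ irregular indices up to $n$. Summing over dyadic blocks gives $\sum_k\iota_k\pi_k^2\omega_k<\infty$.

For a solution $z$, inequality (3.6) with $v=0$ now shows that the nonnegative sequence $W_k(z)$ is nonincreasing up to summable errors. So it converges. Since $\omega_k\to0$, the sequence $\|x^k-z\|$ converges too. The stepsizes are bounded below, so (3.5) and Lemma 3.3 give the stated rate for $\|w^n\|$. Thus every weak cluster point is a solution, and Lemma 2.2 applies. □

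**Remark 3.5.** Theorem 3.4 covers $\xi_{k-1}=\alpha/k$ with $\alpha<\alpha_0$, and every sequence $\xi_k=o(1/k)$. If $\sum\xi_k=\infty$, then (3.3) gives $\liminf\lambda_k\ge\eta_1/\limsup L_k$, so the stepsize recovers from any early reset. For summable $\xi_k$, it stays below a fixed multiple of its smallest earlier value.

## 4. A planar counterexample for faster growth

Throughout this section,

$$\frac{\rho}{\rho+1}<\eta_1<\eta_0<\frac\rho2.\tag{4.1}$$

This range is nonempty because $\rho>1$. For $\rho=1.5$ it reads $0.6<\eta_1<\eta_0<0.75$. In all cases $\frac12<\eta_1<0.81$.

**Theorem 4.1.** *Assume (4.1). There are $\bar\xi>0$ and $\alpha_1<\infty$, depending only on $\rho,\eta_0,\eta_1$, with the following property. Let $\lambda_0>0$ and suppose that*

$$\limsup_{k\to\infty}\xi_k<\bar\xi,\qquad\limsup_{n\to\infty}P_n/n^{\alpha_1}=\infty.$$

*Then there is a convex $f:\mathbb R^2\to\mathbb R$, with a globally Lipschitz gradient and a unique minimizer $x^*$, such that Algorithm 3.1 with $A=\nabla f$, $g=0$ and $x^0=x^1=0$ generates a bounded sequence with*

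$$\liminf_{k\to\infty}\|x^k-x^*\|=0,\qquad\limsup_{k\to\infty}\|x^k-x^*\|\ge1.$$

The graph of $f$ is a valley along the $x_1$-axis whose cross-section is $x_2^{p+1}/(p+1)$ near the floor. The iterates drift along the floor while the stepsize grows. A small obstacle of size $r$ then starts a chain of resets, which amplifies a transversal oscillation from size $r$ to size $1$. This requires a stepsize $r^{1-p}$. Reaching it after $n$ iterations costs a length $O(nr)$ of the valley. If $P_n/n^{p-1}$ is unbounded, infinitely many obstacles therefore fit into a finite length. For other planar convex counterexamples, obtained by a different method, see [2].

Subscripts on vectors denote coordinates. Since $g=0$, we have $u^{k+1}=-\lambda_kAx^k$. The *state* $(x^k,y^k,\lambda_k)$ and the later factors $\pi_j$ determine the rest of the orbit.

### 4.1. The obstacle

**Lemma 4.2.** *There are an odd integer $p\ge3$, positive constants $\ell,B,C_0,b,b',\delta_0$ with $\beta b<b'<b$ and $\delta_0\le1$, and a function $\Psi\in C^2(\mathbb R^2)$ with the following properties.*

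(i) *$\|\nabla\Psi\|\le B$, $\|\nabla^2\Psi\|\le B$ and $b'\le\partial_1\Psi\le b$. Moreover, $\nabla\Psi=(b,0)$ for $x_1\ge0$, and $\nabla\Psi=(b',0)$ for $x_1\le-\ell$.*

(ii) *$F(x)=\Psi(x)+x_2^{p+1}/(p+1)$ is convex, and $\nabla^2\Psi\succeq0$ for $|x_2|\ge3$.*

(iii) *Run the algorithm on $\nabla F$, with all factors $\pi_k\le1+\delta_0$, from a state $(x,y,1)$ in which $x$ and $y$ are coordinatewise within $\delta_0$ of $(0,0)$ and $(\beta b,0)$. Then $\sum_k\lambda_k\le C_0$ and $|x_2^k|\to\infty$. Whenever $|x_2^k|>C_0$,*

$$|x_2^k|\le2|x_2^{k-1}|,\qquad|u_2^k|\le2|x_2^k|,\qquad\lambda_{k-1}|x_2^{k-1}|^{p-1}\le2.$$

*Proof.* In this proof we shift the iteration index and allow it to be negative.

*Step 1: an invariant cone.* Let $q$ be the positive root of $q^2=\eta_1(q+\beta)$. By (4.1), $1<q<1.3$. The linear map

$$T(X,X',U)=\big(\eta_1(X+X')+\beta U-X,\ X,\ \eta_1(X+X')\big)$$

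has eigenvalues $q$, $-1$ and $-\eta_1\beta/q$. The first is strictly dominant, with eigenvector $\zeta^*=(1,\frac1q,\frac{1+q}{q+\beta})$.

Complete $\zeta^*$ to an eigenbasis. Let $\mathcal K$ be the open cone of vectors whose coordinates in this basis satisfy $|c_2|+|c_3|<\varrho c_1$. Fix $q_0\in(1,q)$ and take $\varrho>0$ so small that

$$0<q_0X'<X<2X',\quad0<U<2X\qquad\text{for }(X,X',U)\in\mathcal K.$$

The map $T$ sends $\mathcal K$ into the cone with parameter $\varrho/q$. Hence there is $\varepsilon_1>0$ such that

$$\zeta=(X,X',U)\in\mathcal K,\quad\|\zeta'-T\zeta\|\le\varepsilon_1X\quad\Longrightarrow\quad\zeta'\in\mathcal K.\tag{4.2}$$

*Step 2: tuning the first reset.* For $b>0$ and $t\in[0,\beta]$, put $D=(1-\beta)b$ and

$$\bar U_2=\eta_1D,\qquad\bar U_3=\eta_1\big\|((\beta-t)b,\ \bar U_2)\big\|,\qquad\bar U_4=\eta_1\big\|(\beta tb,\ \bar U_3+\beta\bar U_2)\big\|.$$

By the equation for $q$, the numbers $\eta_1(\bar U_3+\beta\bar U_2)-q\bar U_3$ and $q\bar U_2-\bar U_3$ have the same sign. At $t=0$ we have $\bar U_3/\bar U_2\ge\beta/(1-\beta)>1.6>q$, so $\bar U_4<q\bar U_3$. At $t=\beta$ we have $\bar U_3/\bar U_2=\eta_1<q$, so $\bar U_4>q\bar U_3$.

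Fix $t\in(0,\beta)$, independent of $b$, with $\bar U_4=q\bar U_3$. The same sign relation then gives $\bar U_3>q\bar U_2$. Define

$$\bar X_3=\frac{q+\beta}{1+q}\bar U_3,\qquad\bar X_2=\frac{1-\beta}{1+q}\bar U_3+\beta\bar U_2,\qquad\bar X_1=\bar U_2-\bar X_2.$$

Since $\beta>\frac12$, we have $|\bar X_1|<\bar X_2$. Also $\bar X_3-\bar X_2>\frac{(q-1)(q+\beta)}{1+q}\bar U_2>0$. These quantities are proportional to $b$, so we can fix $b$ with

$$|\bar X_1|<1<\bar X_2<\bar X_3.\tag{4.3}$$

*Step 3: the function $\Psi$.* For small $\mu>0$ let $a^i=(\mu,\nu_i)$, where

$$\nu_1=\pm\mu^2,\qquad\nu_2=\eta_1D/t,\qquad\nu_3=-\nu_1-\nu_2.$$

The sign is chosen so that $\nu_1\bar X_1\le0$. For an integer $N\ge0$, prescribe the vectors

$$G^k=\begin{cases}(b,0),&k<-N,\\(b,0)-a^1,&-N\le k\le0,\\(b,0)-a^1-a^2,&k=1.\end{cases}$$

Define points $x^k$, $k\le1$, by $x^{-N}=0$, $u^{k+1}=-G^k$ for $k\le0$, and (3.4). Then $d^k=(-D+O(\mu),O(\mu^2))$ uniformly in $k\le1$. The second coordinate moves monotonically from $0$ to $x_2^1=\nu_1(1+N(1-\beta))$. Choose $N=N(\mu)$ so that $x_2^1\to-\bar X_1$ as $\mu\to0$. For small $\mu$ we then have $|x_2^k|<1$ for all $k\le1$.

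As $\langle a^i,d^k\rangle=-\mu D+O(\mu^2)<0$, each sequence $\langle a^i,x^k\rangle$ is strictly decreasing. Choose $\gamma_1,\gamma_2,\gamma_3$ with

$$\langle a^1,x^{-N}\rangle<\gamma_1<\langle a^1,x^{-N-1}\rangle,\qquad\langle a^2,x^1\rangle<\gamma_2<\langle a^2,x^0\rangle,\qquad\gamma_3<\langle a^3,x^1\rangle.$$

Let $S$ be a convex $C^2$ function equal to $\max\{s,0\}$ outside a small interval around $0$. Let $\chi\in C^2(\mathbb R)$ be the identity on $[-2,2]$ and constant on each of $(-\infty,-3]$ and $[3,\infty)$. Put $b'=b-3\mu$ and

$$\Psi(x)=b'x_1+\sum_{i=1}^3S\big(\mu x_1+\nu_i\chi(x_2)-\gamma_i\big).$$

If the interval is small enough, then $\nabla\Psi(x^k)=G^k$ for all $k\le1$.

Since $\chi$ is bounded and $\sum\nu_i=0$, we have $\nabla\Psi=(b,0)$ far to the right and $\nabla\Psi=(b',0)$ far to the left. Take $k_0<-N$ sufficiently negative and translate the first coordinate so that $x^{k_0}=0$. Then (i) holds and $y^{k_0}=(\beta b,0)$.

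The Hessian of $\Psi$ is a positive semidefinite matrix plus a bounded term in the $(2,2)$ entry, supported in $2\le|x_2|\le3$. There $px_2^{p-1}\ge p2^{p-1}$. So (ii) holds for all large $p$. Note that $\Psi$ does not depend on $p$.

*Step 4: entering the cone.* Take all $\pi_k=1$ and $\lambda_{k_0}=1$. Along the points of Step 3, $L_k=O(\mu)$ for $k\le0$, while $L_1\to\eta_1/t>\rho/2>\eta_0$ as $\mu\to0$. For small $\mu$ these points are thus the orbit of the algorithm on $\nabla\Psi$, with $\lambda_k=1$ for $k\le0$ and a reset at $k=1$. As $\mu\to0$, we have $\lambda_1\to t$, and the data at $k=2$ tend to the first row of the following table.

| $k$ | $u^k$ | $d^k$ | $x_2^k$ |
|---|---|---|---|
| 2 | $(-tb,\ \bar U_2)$ | $((\beta-t)b,\ \bar U_2)$ | $\bar X_2$ |
| 3 | $(0,\ -\bar U_3)$ | $(\beta tb,\ -\bar U_3-\beta\bar U_2)$ | $-\bar X_3$ |
| 4 | $(0,\ q\bar U_3)$ | $(0,\ (q+\beta)\bar U_3)$ | $q\bar X_3$ |
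| 5 | $(0,\ -q^2\bar U_3)$ | $(0,\ -q(q+\beta)\bar U_3)$ | $-q^2\bar X_3$ |

Now run the algorithm on $\nabla F$ from the same state, and let $p\to\infty$ with $\mu$ small and fixed. Since $|x_2^k|<1$ for $k\le1$, this orbit converges, up to $x^2$, to the orbit for $\nabla\Psi$.

Let $k\in\{2,3,4\}$, and suppose that the limit of $|x_2^k|$ exceeds both $1$ and the limit of $|x_2^{k-1}|$. Then the term $(x_2^k)^p$ dominates both $Ax^k$ and $Ax^k-Ax^{k-1}$. Moreover $\lambda_{k-1}L_k\to\infty$, because $\lambda_1$ has a positive limit and, inductively, $\lambda_{k-1}$ has order $|x_2^{k-1}|^{-p}$ for $k=3,4$. So a reset occurs, and

$$\lambda_k|x_2^k|^p=\eta_1\|d^k\|+o(1),\qquad u^{k+1}=\big(0,\ -\operatorname{sgn}(x_2^k)\,\eta_1\|d^k\|\big)+o(1).$$

By Step 2 and (3.4), this limiting recursion takes each row of the table to the next. By (4.3) and continuity, the supposition holds successively for $k=2,3,4$ when $\mu$ is small. The table therefore lists the limits as first $p\to\infty$ and then $\mu\to0$.

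Put $X_k=(-1)^kx_2^k$ and $U_k=(-1)^ku_2^k$, and consider the property

$$(X_k,X_{k-1},U_k)\in\mathcal K,\quad X_{k-1}>1,\quad\tfrac12<\lambda_{k-1}X_{k-1}^{p-1}<2,\quad\lambda_{k-1}<\lambda_{k-2}<\tfrac1p.\tag{4.4}$$

For $k=5$, the triple tends to $q^2\bar X_3\zeta^*$, and $\lambda_4X_4^{p-1}$ tends to $\eta_1(1+1/q)\in(\frac12,2)$. Also $\lambda_4<\lambda_3$, and $\lambda_3$ is exponentially small in $p$. Fix $\mu$ so small that $b'>\beta b$ and (4.4) holds at $k=5$ for all large $p$. This fixes $\Psi$ and $B$.

*Step 5: staying in the cone.* Assume (4.4) at $k$. Below, $o(1)$ refers to $p\to\infty$ and is uniform over all orbits satisfying (4.4). We have $|d_1^k|\le2B/p$ and $X_k>q_0X_{k-1}>q_0$. Hence

$$\|d^k\|=(X_k+X_{k-1})(1+o(1)),\quad Ax^k=X_k^p\big((0,(-1)^k)+o(1)\big),\quad\|Ax^{k-1}\|=o(1)X_k^p.$$

It follows that $\lambda_{k-1}L_k\ge(\frac14+o(1))q_0^{p-1}>\eta_0$. A reset occurs whatever the value of $\pi_k$, so $\lambda_k<\lambda_{k-1}$. Both $\lambda_kX_k^p$ and $U_{k+1}$ equal $\eta_1(X_k+X_{k-1})(1+o(1))$. By (3.4), $X_{k+1}=U_{k+1}+\beta U_k-X_k$. Now (4.2) and $\frac12<\eta_1<1$ give (4.4) at $k+1$, provided $p$ is large. Fix such an odd $p$.

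Property (4.4) at $k=5$ is an open condition. In the finitely many steps before it, $d^k\ne0$, and either $\lambda_{k-1}L_k<\eta_1/2$ or $\lambda_{k-1}L_k>\eta_0$. By (3.3), these steps depend continuously on the initial state and on the factors $\pi_k$. So (4.4) holds for all $k\ge5$ under the perturbations allowed in (iii), if $\delta_0$ is small. Then $X_k$ grows geometrically and $\lambda_k<2X_k^{1-p}$, which proves (iii). □

### 4.2. One excursion

Let $\phi(s)=s^p$ on $[-1,1]$, extended affinely with slope $p$ on both sides, and let $\Phi(s)=\int_0^s\phi$. Put $\underline\lambda=\eta_1/(p+1)$, and fix $\delta>0$ with

$$2\delta\le\min\{\delta_0,\underline\lambda^{1/(p-1)}\},\qquad p\,2^{p+4}\delta^{p-1}\le\eta_1.$$

Write $R_k=\delta\lambda_k^{-1/(p-1)}$. We call $k$ *calm* if

$$\lambda_k\ge\underline\lambda,\qquad|y_2^k|\le R_k,\qquad|u_2^k|\le R_k/4.$$

In that case $|x_2^k|\le2R_k\le1$. From now on $\bar\xi\le\gamma:=\frac12(1-\beta)4^{-p}\delta^{p-1}$.

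**Lemma 4.3.** *Let $Ax=(0,\phi(x_2))+E(x)$. Suppose that $k$ is calm, $\xi_k\le\bar\xi$, and*

$$|E_2(x^k)|\le\tfrac12(R_k/4)^p,\qquad\lambda_k\|E(x^{k+1})-E(x^k)\|\le\tfrac{\eta_1}4\|d^{k+1}\|.\tag{4.5}$$

*Then $\lambda_{k+1}=\pi_{k+1}\lambda_k$, and $k+1$ is calm.*

*Proof.* Since $\lambda_kR_k^p=\delta^{p-1}R_k$, we have $|u_2^{k+1}|\le2^{p+1}\delta^{p-1}R_k\le R_k/8$. So $|x_2^{k+1}|\le2R_k$, and

$$\lambda_kL_{k+1}\le p(2\delta)^{p-1}+\eta_1/4\le\eta_1/2.$$

By (3.3), $\lambda_{k+1}=\pi_{k+1}\lambda_k$. In particular $R_{k+1}\ge(1-\gamma)R_k$.

If $|y_2^k|\le R_k/2$, then $|y_2^{k+1}|\le5R_k/8$. Otherwise $x_2^k$ has the sign of $y_2^k$ and $|x_2^k|\ge R_k/4$. Then $u_2^{k+1}$ has the opposite sign, and $\gamma R_k\le(1-\beta)|u_2^{k+1}|\le R_k/8$. In both cases $|y_2^{k+1}|\le(1-\gamma)R_k\le R_{k+1}$. Finally, $|u_2^{k+1}|\le R_{k+1}/4$. □

For $r>0$ define

$$f_r(x)=\Phi(x_2)+r^{p+1}\Psi(x/r).$$

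For small $r$, Lemma 4.2 shows that $f_r$ is convex and that $\nabla f_r$ is $(p+1)$-Lipschitz.

**Lemma 4.4.** *There is $C$ such that, for every sufficiently small $\bar\xi>0$, the following holds for all sufficiently small $r$. Run the algorithm on $\nabla f_r$ from a calm index $n$ with*

$$\lambda_n=r^{1-p},\qquad x_1^n=0,\qquad|y_1^n-\beta br|\le\delta_0r,$$

*and let $\xi_k\le\bar\xi$ for $k\ge n$. Then there is a calm index $K>n$ such that*

(i) *$1<\max_{n\le k\le K}|x_2^k|\le C$;*

(ii) *$-Cr\le x_1^K=\min_{n\le k\le K}x_1^k$ and $x_1^K<x_1^{K-1}\le-\ell r$;*

(iii) *$\lambda_{K-1}\le\lambda_K\le r^{1-p}$.*

*Proof.* We shall choose an integer $J$, then $\bar\xi$, and then $r$. Constants denoted by $C$ depend on none of these. By Lemma 3.1, $\lambda_k\ge\underline\lambda$ for $k\ge n$.

Put $\Sigma_k=r^{p-1}\sum_{n\le i<k}\lambda_i$. From $b'r^p\le\partial_1f_r\le br^p$ and (3.4),

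$$-b\,\Sigma_k\le(x_1^k-y_1^n)/r\le-(1-\beta)b'\,\Sigma_k\qquad(k>n).\tag{4.6}$$

*Amplification.* On $|x_2|\le1$ we have $f_r(x)=r^{p+1}F(x/r)$. The rescaled states $(x^k/r,y^k/r,r^{p-1}\lambda_k)$ therefore follow an orbit of Lemma 4.2(iii) until the iterates leave this strip. So there is a first $k_1$ with $|x_2^{k_1}|>1$. For small $r$ that lemma gives

$$\Sigma_{k_1}\le C_0,\qquad\lambda_{k_1-1}\le2^p,\qquad|y_2^{k_1}|+\omega_{k_1}\le C.$$

*Return to a calm index.* Require $(1+\bar\xi)^{J+1}\le2$. On the window $k_1\le k\le k_1+J$ we then have $\lambda_k\le2^{p+1}$. By Lemma 3.1, the window contains at most $C$ irregular indices.

Apply (3.6) with $z=(y_1^{k_1},0)$ and $v=\nabla f_r(z)$, so that $\|v\|\le Br^p$. Use

$$2\lambda_k|\langle v,y^k-z\rangle|\le W_k(z)/J+J\lambda_k^2\|v\|^2.$$

For small $r$ we have $(J+2)\lambda_k^2\|v\|^2\le1/J$. Thus $Z_k=W_k(z)+1$ satisfies

$$Z_{k+1}+c\,\omega_k\le(1+1/J+56\iota_k/c)\,Z_k$$

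on the window. The product of these factors is at most $C$. Hence $Z_k$ and $|x_2^k|$ are at most $C$ on the window, and so is the sum of the $\omega_k$ over it.

Some $k_2$ in the window therefore has $\omega_{k_2}\le C/J$. Since $w^k=\nabla f_r(x^k)$, (3.5) gives $|\phi(x_2^{k_2})|\le CJ^{-1/2}+Br^p$. On the other hand, $R_{k_2}\ge\delta/4$. Fix $J$ so large that $k_2$ is calm for all small $r$.

*Leaving the obstacle.* For small $r$ we have $\Sigma_{k_2+1}\le C_0+1$. Put $\ell'=\ell+1+b(C_0+1)$. By (4.6), $x_1^k>-\ell'r$ for $n\le k\le k_2+1$.

Let $K>n$ be the first index with $x_1^{K-1}\le-\ell'r$. It exists because $\Sigma_k\to\infty$, and $K\ge k_2+3$. By (4.6),

$$\Sigma_{K-2}\le C_1:=\frac{\ell'+b+1}{(1-\beta)b'}.$$

Summing $\lambda_{i+1}-\lambda_i\le\bar\xi\lambda_i$, and allowing a factor $4$ for the last two steps, we get for small $r$

$$\lambda_k\le4\big(2^{p+1}+C_1\bar\xi r^{1-p}\big)\le8C_1\bar\xi\,r^{1-p}\qquad(k_2\le k\le K).\tag{4.7}$$

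The perturbation $E(x)=r^p\nabla\Psi(x/r)$ is bounded by $Br^p$ and is $Br^{p-1}$-Lipschitz. By (4.7), $R_k\ge\delta(8C_1\bar\xi)^{-1/(p-1)}r$. So (4.5) holds for $k_2\le k<K$ once $\bar\xi$ is small. We also require $8C_1\bar\xi\le1$. By Lemma 4.3, all indices from $k_2$ to $K$ are calm and their stepsizes are nondecreasing. This proves (i) and (iii).

For $k_2<k<K$ we have $d_1^{k+1}\le-\lambda_k(b'-\beta b)r^p<0$. Hence $x_1^K$ is the smallest first coordinate so far. Finally, $\Sigma_K\le C_1+2$ and (4.6) give $x_1^K\ge-Cr$. □

### 4.3. Proof of Theorem 4.1

Fix $\tau\in(0,1-\beta)$ with $\tau\le\frac{\eta_1}4\big(1-\frac\beta{1-\tau}\big)$. Fix $\bar\xi$ small enough for Lemmas 4.3 and 4.4, and such that

$$b\bar\xi\le\delta_0,\qquad(1+\bar\xi)^4(1-\tau)<1.$$

Put $\alpha_1=p-1$.

We define $f$ on successive vertical strips, from right to left. Call $K$ a *checkpoint with slope $s>0$* if:

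- $f$ has been defined on the half-plane $x_1\ge x_1^K$, and this half-plane contains $x^0,\dots,x^K$;
- $\nabla f=(s,\phi(x_2))$ for $x_1^K\le x_1\le x_1^{K-1}$;
- $K$ is calm, $\lambda_{K-1}\le\lambda_K$, and $\xi_k\le\bar\xi$ for $k\ge K$.

Extending $f$ beyond a checkpoint does not change the orbit up to that checkpoint.

Begin with $f=x_1+\Phi(x_2)$. The orbit moves left along the axis, with $L_k=0$ and $\lambda_k=\lambda_0P_k\to\infty$. Restricting $f$ to the corresponding half-plane makes any sufficiently large index a checkpoint. We now describe stage $j\ge1$, which leads from a checkpoint $K$ with slope $s$ to the next one.

*Drift.* For $n>K$ define $r$ by $r^{1-p}=\lambda_KP_n/P_K$. By hypothesis, there are arbitrarily large $n$ with $nr\le2^{-j}$. Take such an $n$, so large that $br^p<s$ and Lemma 4.4 applies. Put $s_{K-1}=s$ and

$$s_k=\max\{(1-\tau)^{k-K}s,\ br^p\}\qquad(K\le k\le n).$$

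The number $r^p$ is at least $(1+\bar\xi)^{-2n}$ times a positive constant independent of $n$. For large $n$ we therefore have $s_k=br^p$ whenever $k\ge n/2$.

Compute $x_1^k$ for $K<k\le n$ from the tentative values $\lambda_k=\pi_k\lambda_{k-1}$ and $\partial_1f(x^k)=s_k$. For $K\le k<n$,

$$-d_1^{k+1}=\lambda_ks_k-\beta\lambda_{k-1}s_{k-1}\ge\Big(1-\frac\beta{1-\tau}\Big)\lambda_ks_k>0,$$

and hence

$$0\le\lambda_k(s_k-s_{k+1})\le\tau\lambda_ks_k\le\tfrac{\eta_1}4|d_1^{k+1}|.\tag{4.8}$$

Let $h$ be the piecewise linear function with $h(x_1^k)=s_k$. It is nondecreasing, with Lipschitz constant at most $\eta_1/(4\underline\lambda)\le p$. Define $\nabla f=(h(x_1),\phi(x_2))$ for $x_1^n\le x_1\le x_1^K$. By (4.8), Lemma 4.3 and induction, the algorithm produces exactly the tentative values, and all indices from $K$ to $n$ are calm. The width of this strip is at most

$$\sum_{k=K}^{n-1}\lambda_ks_k\le\frac{\lambda_Ks}{1-(1+\bar\xi)(1-\tau)}+bnr.\tag{4.9}$$

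*Excursion.* For $x_1\le x_1^n$ put

$$\nabla f(x)=\nabla f_r(x_1-x_1^n,\ x_2).\tag{4.10}$$

A reset can move an iterate to the right, so we check that (4.10) holds on the larger half-plane $x_1\le y_1^n$. For $i=\lceil n/2\rceil+1$,

$$y_1^i-x_1^i=\beta\lambda_{i-1}br^p,\qquad y_1^i-y_1^n\ge(n-i)(1-\beta)\lambda_{i-1}br^p.$$

For large $n$ this gives $y_1^n\le x_1^i$. So $h=br^p$ on $[x_1^n,y_1^n]$, as required. Since $\partial_1f>0$, all later iterates satisfy $x_1^k\le y_1^n$.

We have $\lambda_n=r^{1-p}$ and $y_1^n-x_1^n=\beta br/\pi_n$. Thus Lemma 4.4 applies after translation and yields an index $K'$. Keep the definition (4.10) only for $x_1\ge x_1^{K'}$. Then $K'$ is a checkpoint with slope $s'=b'r^p$, and

$$\lambda_{K'}s'\le br,\qquad x_1^n-x_1^{K'}\le Cr.\tag{4.11}$$

*Passage to the limit.* Write $n_j,r_j$ for the values chosen at stage $j$. By (4.9), (4.11) and $n_jr_j\le2^{-j}$, the widths of all stages have a finite sum. The strips therefore accumulate at a line $x_1=a$.

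On each line separating two strips, the gradients from both sides agree and $\partial_2f=\phi(x_2)$. The additive constants can thus be chosen to make $f$ continuously differentiable on $x_1>a$. Since $r_j\to0$, we have $\nabla f(x)-(0,\phi(x_2))\to0$ uniformly as $x_1\downarrow a$. Extend $f$ to $x_1\le a$ by $\frac12(x_1-a)^2+\Phi(x_2)$ plus the matching constant.

The gradient is now continuous on $\mathbb R^2$. It is monotone and $(p+1)$-Lipschitz on each strip and on the two outer half-planes. Subdividing segments and using continuity shows that it has both properties on $\mathbb R^2$. Its only zero is $x^*=(a,0)$.

The iterates satisfy $a<x_1^k\le0$ and $|x_2^k|\le C$. We have $x^{n_j}\to x^*$, because $|x_2^{n_j}|\le2\delta r_j$. Finally, every stage contains an iterate with $|x_2^k|>1$. □

**Corollary 4.5.** *Assume (4.1). Call $\{\xi_k\}$ safe if Algorithm 3.1 converges weakly to a solution for every problem satisfying (A1)–(A3) and every initialization. For either of the rules (3.1) and (3.2):*

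(i) *The sequence $\xi_{k-1}=\alpha/k$ is safe for $0\le\alpha<\alpha_0$ and is not safe for $\alpha>\alpha_1$.*

(ii) *The sequence $\xi_{k-1}=a(\ln(tk))^m/k^s$, with $a,m,s>0$ and $t\ge1$, is safe if and only if $s>1$.*

(iii) *No constant sequence $\xi_k=\xi\in(0,\bar\xi)$ is safe.*

*Proof.* In (i), $P_n$ has exact order $n^\alpha$. In (ii), $\xi_k\to0$; the products $P_n$ are bounded if $s>1$, and $\ln P_n/\ln n\to\infty$ if $s\le1$. In (iii), $P_n$ grows geometrically. Apply Theorems 3.4 and 4.1. □

**Remark 4.6.** The family in (ii) is the one used in [4] with $s>1$. The values of $\eta_1$ in the experiments of [4] lie below the range (4.1), so Theorem 4.1 says nothing about those runs. Part (iii) applies to the method of [10]. For $1<\rho<(1+\sqrt5)/2$ and growth factors close to $1$, its range of stepsize constants cannot be extended past $\rho/(\rho+1)$, even for globally Lipschitz gradients.

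## 5. Conclusions

On solvable monotone Lipschitz problems, NPROX does not need summable growth. For all admissible parameters, the product of its growth factors may increase like a small power of $n$. When $\eta_1>\rho/(\rho+1)$, a large power already destroys convergence for a smooth convex function of two variables, so the order $1/k$ for $\xi_k$ cannot be improved in that range.

Our exponents do not match: $\alpha_0$ is small, and $\alpha_1$ comes from a limiting argument. The exact critical exponent remains open. So does the critical growth when $\eta_1$ lies between the range of [10] and $\rho/(\rho+1)$.
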